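# CO-ARRAY INTERPOLATION BEYOND THE CONTIGUOUS SEGMENT: WORST-CASE GUARANTEES FOR SPARSE HOLES AND AN EMPTY SECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-array interpolation is meant to resolve more sources than the contiguous segment of the difference co-array allows. We prove that it does so for all source configurations that leave some sector of directions empty, provided the holes are sufficiently sparse up to some cutoff lag. Positive semidefinite (PSD) Toeplitz completion then converts a fixed fraction of the additional lags below the cutoff into resolvable sources. The algorithm need not know the sector, and no separation or randomness is assumed.

For the prototype coprime array, an empty sector of any fixed width raises the guaranteed number of sources from exactly $M+N-1$ to order $MN$. For large extended coprime arrays, it raises that number by a constant factor. The constants depend on the width of the sector. Stability depends on the arithmetic of $M$ and $N$. For prototype arrays with Fibonacci pairs, holes up to a fixed fraction of the aperture are filled with bounded noise amplification. For $N=M+1$, the worst-case amplification is exponential in $M$.

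***Index Terms*—** Co-array interpolation, coprime arrays, Toeplitz completion, degrees of freedom, DOA estimation.

## 1. INTRODUCTION

Sparse arrays can estimate the directions of arrival (DOAs) of more uncorrelated sources than they have sensors, because their covariance samples the source spectrum on the difference co-array [1, 2]. When the co-array has holes, co-array MUSIC uses only its central contiguous segment. To exploit the other lags, one fills the holes by maximum entropy completion [3], nuclear norm minimization [4] or a related convex program [5].

Qiao and Pal [6] gave an error bound common to all interpolation algorithms that enforce positive semidefiniteness. Their bound uses only the data on the contiguous segment, and its separation condition admits at most about a quarter as many sources as that segment resolves by itself. It therefore leaves open the question that motivates interpolation: can the remaining lags guarantee the recovery of additional sources?

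For coprime arrays and unrestricted directions, the answer is no, because sources spaced evenly around the whole circle can imitate white noise. We show that the answer changes when one sector is empty and the holes are sparse. The guarantee is deterministic and, as in [6], does not depend on the choice of PSD algorithm. The width that we require of the sector is sharp for a family of arrays.

**Related Work.** If lags $0,\dots,u$ are observed, any $u$ positive sources are determined. This goes back to Carathéodory (see also [7]) and is dual to the Sturm–Hurwitz oscillation theorem [8]. Other analyses of sparse arrays treat contiguous lags [9, 10], fewer sources than sensors [11], or one source [12]. Off-grid compressed sensing [13] allows missing samples, but draws them at random and assumes separation.

The closest precedent is due to Barvinok, Lee and Novik [14]. For the particular frequency set $\{1,3,\dots,2k-1\}$, they show that any $k$ points in a quarter circle span a face of the convex hull of the moment curve. We treat general sparse hole patterns and arcs that may cover almost the whole circle.

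Restoring missing samples from a *known* empty band is classical [15]. Here competing solutions may put power anywhere, and positivity has to exclude them. We borrow tools from [16–20] and identify them where they are used.

## 2. SIGNAL MODEL AND GUARANTEED DEGREES OF FREEDOM

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $\hat\nu(n)=\int e(-n\theta)\,d\nu(\theta)$. Let $\mathbb S\subset\mathbb Z$ be the sensor positions, $\mathbb D=\mathbb S-\mathbb S$ the co-array, and $\mathbb D^+$ its nonnegative part. Let $v=\max\mathbb D$, and let $u$ be the largest integer with $\{0,\dots,u\}\subset\mathbb D$.

Uncorrelated sources with normalized DOAs $\theta_i\in\mathbb T$ and powers $\sigma_i^2$ define
$$\mu=\sum_i\sigma_i^2\delta_{\theta_i},\qquad r_n=\hat\mu(n).$$
The array supplies
$$\tilde r_n=r_n+\sigma^2\delta_{n,0}+w_n,\qquad n\in\mathbb D^+,$$
where $\sigma^2$ is the noise power and $\mathbf w$ is the finite-snapshot error.

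A *PSD estimate* is any $\mathbf r^\#=(r^\#_0,\dots,r^\#_v)$ whose Hermitian Toeplitz matrix satisfies $\mathcal T(\mathbf r^\#)\succeq0$. Equivalently, $r_n^\#=\hat\mu^\#(n)$ for some measure $\mu^\#\ge0$. Its misfit up to a cutoff $L\le v$ is
$$E_L=\Big((r_0^\#-r_0)_+^2+\sum_{n\in\mathbb D,\ 1\le n\le L}|r_n^\#-r_n|^2\Big)^{1/2}.$$

Here $r_0$ excludes the noise power. This is necessary in any bound of the present kind, including that of [6]: a matrix containing $\sigma^2\mathbf I$ stays PSD when the value at a hole is slightly perturbed.

### 2.1. Empty Sectors

**Definition 1.** The sources *leave a gap* $\eta\in[0,1)$ if some open arc of length $\eta$ contains none of them. Let $k_\eta$ be the largest $k$ such that every $\mu$ with at most $k$ sources leaving a gap $\eta$ is the only nonnegative measure on $\mathbb T$ with its correlations on $\mathbb D$.

For such $\mu$ the PSD completion is unique, and MUSIC applied to it returns the DOAs. We always have
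$$u\le k_0\le k_\eta\le|\mathbb D^+|-1. \tag{1}$$
For the upper bound, any $2|\mathbb D^+|$ points in a short arc carry a nonzero real measure whose coefficients vanish on $\mathbb D$. One of its two signs occurs at most $|\mathbb D^+|$ times.

Any restricted field of view gives a gap. For example, the experiments in [6] have $\eta=0.2$. If the unit sensor spacing is $1-\eta$ times half a wavelength, every physical configuration leaves a gap $\eta$.

### 2.2. The Width of the Holes

Let $\mathbb H_L=\{1,\dots,L\}\setminus\mathbb D$.

**Definition 2.** The *hole width* $\lambda_L$ is the least $\lambda$ for which some even probability measure $\kappa$ on $[-\lambda/2,\lambda/2]$ satisfies $\hat\kappa(q)=0$ for all $q\in\mathbb H_L$.

The minimum exists by weak compactness. Convolving the measures $\frac12(\delta_{1/(4q)}+\delta_{-1/(4q)})$ over all $q\in\mathbb H_L$ gives
$$2\lambda_L\le\sum_{q\in\mathbb H_L}\frac1q. \tag{2}$$
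This is the bound of Kozma and Oravecz [16] on zero-free intervals, in dual form.

## 3. A UNIFIED ANALYSIS BEYOND THE CONTIGUOUS SEGMENT

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $u<L\le v$ and $2\lambda_L+\delta\le\eta<1$. Let $k\ge1$ satisfy one of these conditions:*

*(i) $k\le cL$;*

*(ii) $k\le u+c(L-u)$ and $|\mathbb H_L|\le c(L-u)$.*

*Then $k_\eta\ge k$. Moreover, there is $C=C(\mathbb D,L,\eta,k)$ such that, for every configuration of at most $k$ sources leaving a gap $\eta$ and every PSD estimate,*
$$\max_{0\le n\le v}|r_n^\#-r_n|\le C\,E_L. \tag{3}$$

**Remark 1.** The constant $C$ is independent of the positions, powers and separation of the sources. It is not explicit, and Theorem 4 shows that it can be exponentially large in the number of sensors.

**Remark 2.** The threshold $2\lambda_L$ cannot be lowered in general. For $q\ge2$, take $\mathbb S=\{0,\dots,q-1\}+2q\{0,\dots,m\}$. Its holes are the odd multiples of $q$, and $\lambda_v=1/(2q)$. Rotating $q$ equal, equally spaced sources by $1/(2q)$ leaves their observed correlations unchanged. Thus $k_\eta=q-1$ at $\eta=2\lambda_v$, for every $m$. For any larger $\eta$, Theorem 1 shows that $k_\eta$ grows linearly in $m$.

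When the holes are well spread, the amplification does not depend on the size of the array.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $c'=c'(\eta)>0$ with the following property. Suppose that distinct elements of $\mathbb H_L\cup\{0\}$ are at least $4/\eta$ apart, and that $1\le k\le c'L$. Then, for every configuration of at most $k$ sources leaving a gap $\eta$ and every PSD estimate,*
$$\max_{1\le n\le L/2}|r_n^\#-r_n|\le\frac{200}{\sqrt\eta}\,E_L. \tag{4}$$

### 3.1. Consequences for Specific Algorithms

**Nuclear norm minimization.** Minimize $\|\mathcal T(\mathbf x)\|_*=(v+1)x_0$ subject to $\mathcal T(\mathbf x)\succeq0$ and $\sum_{n\in\mathbb D^+\setminus\{0\}}|x_n-\tilde r_n|^2\le\epsilon^2$. If $\epsilon\ge\|\mathbf w\|_2$, the true vector is feasible. Every minimizer therefore has $x_0\le r_0$ and $E_L\le2\epsilon$. This program uses neither $\sigma^2$, nor $k$, nor the gap.

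**Maximum entropy and other criteria.** Suppose $\sigma^2$ is known and has been subtracted. Every PSD estimate within $\epsilon$ of the data on $\mathbb D^+$ has $E_L\le\epsilon+\|\mathbf w\|_2$, whatever objective selected it.

Under the hypotheses of Theorem 1, these methods are exact when $\mathbf w=0$ and $\epsilon=0$.

### 3.2. Two Lemmas on the Interpolation Error

Rotate the gap to $J=(-\eta/2,\eta/2)$. For $\theta_1,\dots,\theta_k\notin J$, with repetitions allowed, put
$$p(z)=\prod_{i=1}^k\big(1-z\,e(-\theta_i)\big),\qquad W(\theta)=|p(e(\theta))|^2.$$
As a Laurent polynomial, $W(z)=\omega z^{-k}p(z)^2$ with $|\omega|=1$. The moduli of its coefficients sum to at most $4^k$.

Let $\mathcal N_k$ be the set of real distributions $\nu$ on $\mathbb T$ such that $W\nu$ is a nonnegative measure for some such $W$. This set contains $\mu^\#-\mu$, and $\mathcal N_k\subset\mathcal N_{k+1}$. Every $\nu\in\mathcal N_k$ is nonnegative on $J$. Define
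$$a(\nu)=\max_{|n|\le k}|\hat\nu(n)|,\qquad F_\nu(z)=\tfrac12\hat\nu(0)+\sum_{n\ge1}\hat\nu(n)z^n.$$

**Lemma 1.** *Let $\nu\in\mathcal N_k$ and $\tau=W\nu$. Then*
$$WF_\nu=F_\tau+iR, \tag{5}$$
*where $R$ is a Laurent polynomial that is real on the unit circle. Also,*
$$|\hat\nu(n)|\le2\cdot4^k\binom{|n|+2k}{2k}a(\nu)\qquad(n\in\mathbb Z). \tag{6}$$

*Proof.* Let $f_j$ be the Laurent coefficients of $WF_\nu$. Then $f_j=0$ for $j<-k$, and $\hat\tau(j)=f_j+\overline{f_{-j}}$. Hence
$$WF_\nu-F_\tau=i\operatorname{Im}f_0+\sum_{j=1}^k\big(f_{-j}z^{-j}-\overline{f_{-j}}\,z^j\big),$$
which proves (5).

For $j\le0$ we have $|f_j|\le4^ka(\nu)$. Positivity gives $|\hat\tau(j)|\le\hat\tau(0)\le4^ka(\nu)$. So $|f_j|\le2\cdot4^ka(\nu)$ for all $j$. Finally, $F_\nu=z^kWF_\nu/(\omega p^2)$, and the coefficients of $p^{-2}$ are dominated by those of $(1-z)^{-2k}$. This gives (6). ∎

Below, $K_m$ is the Fejér kernel. It satisfies $\hat K_m(n)=(1-|n|/m)_+$ and $0\le K_m(\theta)\le1/(4m\theta^2)$ for $|\theta|\le1/2$.

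**Lemma 2.** *Let $0<y\le\eta/8$ and $2k+2\le y^2L$. Put*
$$\Gamma=26L\,(11L/k)^{2k},\qquad\varepsilon=\exp(-y^2L).$$
*For each $\nu\in\mathcal N_k$ there is a real trigonometric polynomial $G$ of degree at most $L$ such that, with $B=\Gamma a(\nu)$:*

*(a) $\hat G(n)=b_n\hat\nu(n)$, where $|b_n|\le1$ for all $n$ and $b_n\ge1/9$ for $|n|\le L/2$;*

*(b) $|G|\le B$ everywhere, and $G(\theta)\ge-\varepsilon B$ for $|\theta|\le\eta/2-2y$.*

*Proof.* Let $\ell=2k+2$. Define $\psi(\theta)=K_{2L}(\theta)\cos^\ell(\pi\theta/(2y))$ for $|\theta|\le y$, and $\psi=0$ elsewhere. On $[-1/2,1/2]$,
$$0\le K_{2L}-\psi\le K_{2L}\,\frac{\ell\pi^2\theta^2}{8y^2}\le\frac{\pi^2}{64}<\frac16.$$
Thus $\hat\psi(n)\ge1/3$ for $|n|\le L$.

Leibniz's rule and Bernstein's inequality give
$$\|\psi^{(\ell)}\|_1\le\big(4\pi L+\pi\ell/(2y)\big)^\ell\le(6\pi L)^\ell,$$
so $|\hat\psi(n)|\le\min\{1,(3L/|n|)^\ell\}$. We also have
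$$4^k\binom{|n|+2k}{2k}\le(11L/k)^{2k}\max\{1,|n|/(3L)\}^{2k}.$$
By (6), $\sum_n|\hat\nu(n)\hat\psi(n)|\le B$. Hence $\nu*\psi$ is a continuous function bounded by $B$. It is nonnegative for $|\theta|\le\eta/2-y$.

Next let $m=\lfloor L/4\rfloor$ and $\phi(\theta)=K_{L-m}(\theta)\cos^{2m}(\pi\theta)$. This polynomial is nonnegative, has degree at most $L$, and has integral at most $1$. Its integral over $|\theta|>y$ is at most $\exp(-\pi^2y^2m)\le\varepsilon$.

The coefficients of $\cos^{2m}(\pi\theta)$ form the law of a symmetric random variable $X$ with $|X|\le m$. For $|n|\le L/2$ we get $\mathbb E|n+X|\le L/2$, and so
$$\hat\phi(n)\ge1-\frac{\mathbb E|n+X|}{L-m}\ge\frac13.$$
Take $G=\nu*\psi*\phi$. ∎

Since $k\ge1$, we have
$$L^{-1}\log\Gamma\to0\quad\text{uniformly as }k/L\to0. \tag{7}$$

### 3.3. Uniqueness with a Short Contiguous Segment

Call $\nu$ *unobserved* if $\hat\nu=0$ on $\mathbb D\cap[-L,L]$.

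**Proposition 1.** *There is $c_1=c_1(\delta)>0$ such that, if $\eta\ge2\lambda_L+\delta$ and $k\le c_1L$, every unobserved $\nu\in\mathcal N_k$ is zero.*

*Proof.* Take $y=\delta/8$, and take $c_1$ small enough that Lemma 2 applies and $3\varepsilon<1$. Let $\kappa$ attain $\lambda=\lambda_L$. The spectrum of $G$ lies in $\pm\mathbb H_L$, so $G*\kappa=0$.

*Step 1: positivity makes $G$ small in the gap.* Put $\alpha=(\eta-4y-\lambda)/2$, so that $\lambda/2\le\alpha<1/2$. The function $G+\varepsilon B$ is nonnegative for $|t|\le\alpha+\lambda/2$. Integrating $(G+\varepsilon B)*\kappa=\varepsilon B$ over $[-\alpha,\alpha]$ gives
$$\int(G(t)+\varepsilon B)\,\kappa([-\alpha-t,\alpha-t])\,dt\le\varepsilon B.$$
For $|t|\le\alpha$, the interval $[-\alpha-t,\alpha-t]$ contains $[-\alpha,0]$ or $[0,\alpha]$. Its $\kappa$-mass is therefore at least $1/2$. It follows that
$$\int_{-\alpha}^{\alpha}|G|\le3\varepsilon B. \tag{8}$$

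*Step 2: smallness passes to the low lags.* Define $G_1$ on $\mathbb R$ by $G_1(t)=G(t+1/2)$ for $|t|\le1/2-\alpha$, and $G_1=0$ elsewhere. Then $G_1*\kappa$ is supported in $[-1/2,1/2]$. Since $G*\kappa=0$, its periodization is a translate of $-(G\mathbf 1_{[-\alpha,\alpha]})*\kappa$. By (8), $\|G_1*\kappa\|_{L^1(\mathbb R)}\le3\varepsilon B$.

The entire function $g(x)=\int G_1(t)e(-xt)\,dt$ therefore satisfies
$$|g(x)|\le Be^{\pi|\operatorname{Im}x|},\qquad|g(x)\hat\kappa(x)|\le3\varepsilon Be^{\pi|\operatorname{Im}x|}.$$
On the imaginary axis, $\hat\kappa(is)=\int\cosh(2\pi st)\,d\kappa(t)\ge1$.

Suppose $a(\nu)>0$. The function $V(x)=\log|g(x)/B|-\pi|\operatorname{Im}x|$ is subharmonic in each quadrant. It is at most $0$ everywhere and at most $\log(3\varepsilon)$ on the imaginary axis. The two-constants theorem gives $V(x)\le(2\vartheta/\pi)\log(3\varepsilon)$, where $\vartheta\in[0,\pi/2]$ is the angle between $x$ and the real axis.

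The mean of $V$ on $|x|=2k$ is thus at most $\frac12\log(3\varepsilon)$. At points with $|n|\le k$, the Poisson kernel of this circle is at least $1/3$. Subharmonicity of $\log|g|$ now gives
$$|g(n)|\le Be^{2\pi k}(3\varepsilon)^{1/6}\qquad(|n|\le k).$$
By (8), $|\hat G(n)|\le|g(n)|+3\varepsilon B$. Lemma 2(a) yields
$$a(\nu)\le18\,\Gamma e^{2\pi k}(3\varepsilon)^{1/6}a(\nu).$$
By (7), the factor on the right is less than $1$ when $c_1$ is small enough. This is a contradiction. So $a(\nu)=0$, and (6) gives $\nu=0$. ∎

### 3.4. Uniqueness with a Long Contiguous Segment

Proposition 1 gains nothing over (1) when $u$ is comparable to $L$. For that case we use Turán's lemma [17]. It provides an absolute constant $C_0\ge1$ such that every trigonometric polynomial $f$ with at most $t$ nonzero coefficients satisfies
$$\max_{\mathbb T}|f|\le(C_0/|I|)^{t}\max_I|f| \tag{9}$$
for every closed arc $I$.

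**Proposition 2.** *There is $c_2=c_2(\delta)\in(0,1/4]$ with the following property. Suppose that $\eta\ge\delta$, $u<k\le L$, $k\ge c_1L$ and*
$$(k-u)+|\mathbb H_L|\le c_2(L-u).$$
*Then every unobserved $\nu\in\mathcal N_k$ is zero.*

*Proof.* Write $s=L-u$, $d=k-u$ and $h=|\mathbb H_L|$. Suppose $\nu\ne0$.

*Step 1: factorization.* This step is a rational case of the factorization of pseudo-Carathéodory functions [18]. We prove the form that we need.

By Carathéodory's theorem, some finitely supported $\tau'\ge0$ has the same coefficients as $\tau=W\nu$ for $|n|\le L$. With $R$ from (5), put
$$\Phi=F_{\tau'}+iR,\qquad F=\Phi/W.$$
These functions are rational, and $F=F_\nu+O(z^{L+1})$. Hence $F=O(z^{u+1})$. Also $F\not\equiv0$, because $a(\nu)>0$ and $k\le L$.

An atom of $\tau'$ at $t_j$ contributes a positive multiple of $\cot\pi(\theta-t_j)$ to the real function $\Phi(e(\theta))/i$. So $\Phi$ has a zero $\xi_j$ on the arc from each pole $\zeta_j=e(t_j)$ to the next. Define
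$$Q(z)=\prod_j\frac{1-z/\xi_j}{1-z/\zeta_j},$$
with $Q=1$ if $\tau'=0$. For $|z|\le1/2$ and $|\zeta|=1$, the derivative of $\log(1-z/\zeta)$ in $\zeta$ has modulus at most $1$. The arcs from $\zeta_j$ to $\xi_j$ are disjoint, so
$$e^{-2\pi}\le|Q(z)|\le e^{2\pi}\qquad(|z|\le1/2). \tag{10}$$

The function $\Phi/Q$ has poles only at $0$ and $\infty$. Since $\Phi=WF$, the pole at $0$ has order at most $d-1$. The symmetry $\overline{\Phi(1/\bar z)}=-\Phi(z)$ gives the same bound at $\infty$. Consequently
$$\Psi(z):=z^{-u-1}F(z)=\frac{Y(z)Q(z)}{p(z)^2}, \tag{11}$$
where $Y\ne0$ is a polynomial of degree at most $2d-2$.

Let $P$ be the Taylor polynomial of $\Psi$ of degree less than $s$. Since $\nu$ is unobserved, $P$ has at most $h$ nonzero coefficients.

*Step 2: the gap forces $|p|$ to vary.* Put $S_m=\sum_ie(-m\theta_i)$ and
$$U(z)=-2\log|p(z)|=2\operatorname{Re}\sum_{m\ge1}S_mz^m/m.$$
Let $m_0=\lceil2/\delta^2\rceil$. The gap gives $K_{m_0}(\theta_i)\le1/2$ for all $i$. Summing over $i$ shows that $|S_m|\ge k/(4m_0)$ for some $1\le m\le m_0$. Hence, for $0<\rho\le1/4$,
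$$A(\rho):=\max_{1\le m\le m_0}\frac{|S_m|\rho^m}{m}\ge\frac{k\rho^{m_0}}{4m_0^2}.$$
Using $|S_m|\le k$ for $m>m_0$, we obtain
$$2\sum_{m\ge1}|S_m|(2\rho)^m\le\Lambda A(\rho),\qquad\Lambda=10m_0^22^{m_0}. \tag{12}$$

Set $c_3=\min\{1/(4\Lambda),\ c_14^{-m_0}/(4m_0^2)\}$. Since $k\ge c_1s$, continuity gives $\rho\in(0,1/4]$ with $A:=A(\rho)=c_3s$. By (12), $|U|\le s/4$ on $|z|\le2\rho$, and $\theta\mapsto U(\rho e(\theta))$ is $2\pi\Lambda A$-Lipschitz.

This function has mean zero and a Fourier coefficient of modulus $A$. So its maximum is at least $A$ and its minimum is at most $-A$. There are therefore arcs $I_+$ and $I_-$ of length $1/(2\pi\Lambda)$ with
$$U(\rho e(\theta))\ge A/2\ \text{ on }I_+,\qquad U(\rho e(\theta))\le0\ \text{ on }I_-.$$

*Step 3: a sparse series cannot vary that much.* Rescale $\Psi$, $P$ and $Y$ so that $\max_{|z|=\rho}|Y|=1$. Then $|Y|\le4^d$ on $|z|=2\rho$. Cauchy's estimate, (10), (11) and $d\le s/4$ give
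$$|\Psi-P|\le2^{1-s}4^de^{2\pi}e^{s/4}\le2e^{2\pi}\qquad(|z|=\rho).$$
Thus $|P(\rho e(\theta))|\le3e^{2\pi}$ on $I_-$.

Put $C_1=2\pi\Lambda C_0$. Applying (9) to $P$ shows that $|\Psi|\le5e^{2\pi}C_1^h$ on $|z|=\rho$. Applying (9) to $Y$ gives a point of $I_+$ at which $|Y|\ge C_1^{-2d}$. At that point, (11) yields
$$e^{-2\pi}C_1^{-2d}e^{c_3s/2}\le5e^{2\pi}C_1^h.$$
Since $d+h\ge1$, it follows that $s\le C_2(d+h)$ with $C_2$ depending only on $\delta$. This is impossible if $c_2<1/C_2$. ∎

### 3.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $c=\min\{c_1,c_2/2\}$. In case (i), apply Proposition 1. In case (ii), increase $k$ to $\lfloor u+c(L-u)\rfloor$, which exceeds $u$ because $c(L-u)\ge|\mathbb H_L|\ge1$. Apply Proposition 1 if this $k$ is at most $c_1L$, and Proposition 2 otherwise. In every case, the only unobserved element of $\mathcal N_k$ is zero. Hence $k_\eta\ge k$.

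The set $\{\nu\in\mathcal N_k:a(\nu)=1\}$ is compact under coefficientwise convergence. Indeed, the $\theta_i$ range over a compact set, (6) bounds the coefficients by a fixed polynomial, and positive definiteness of the coefficients of $W\nu$ passes to limits. The $\ell_2$ norm of $\hat\nu$ on $\mathbb D\cap[0,L]$ is continuous and nonzero on this set, so it has a positive minimum.

Given a PSD estimate, let $t=(r_0-r_0^\#)_+$ and
$$\nu=\mu^\#+t\,d\theta-\mu\in\mathcal N_k. \tag{13}$$
For this $\nu$ the norm above equals $E_L$, so $a(\nu)$ is at most a constant times $E_L$. Now (6) proves (3) for $n\ge1$. For $n=0$, use $(r_0^\#-r_0)_+\le E_L$ and
$$t\le t\int W\,d\theta\le\int W\,d\nu\le4^ka(\nu).\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 2 to (13) with $y=\eta/8$. By (7), we can choose $c'$ so that the lemma applies and $27\varepsilon\Gamma\le1/5$.

We build biorthogonal functions in the manner of Ingham [19]. Let $\chi$ be the triangular function of integral $1$ supported on $[-\eta/4,\eta/4]$. Then $\|\chi\|_2^2=8/(3\eta)$ and $0\le\hat\chi(n)\le(4/(\pi\eta n))^2$.

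Let $Z=\{0\}\cup\pm\mathbb H_L$. The matrix $(\hat\chi(q-q'))_{q,q'\in Z}$ has unit diagonal, and its off-diagonal column sums are at most $2\sum_{j\ge1}(\pi j)^{-2}=1/3$. Its inverse thus differs from the identity by at most $1/2$ in the $\ell_1$ operator norm. For each $q\in Z$ we obtain
$$\chi_q(\theta)=\chi(\theta)\big(e(q\theta)+\Delta_q(\theta)\big),\qquad|\Delta_q|\le\tfrac12,\qquad\hat\chi_q(q')=\delta_{q,q'}\quad(q'\in Z).$$

The function $G_+=G+\varepsilon B$ is nonnegative on the support of $\chi$. Outside $Z$, its coefficients sit on observed lags and have $\ell_2$ norm at most $\sqrt2E_L$. By Parseval's identity,
$$\Big|\int G_+\overline{\chi_q}-\hat G_+(q)\Big|\le\sqrt2E_L\|\chi_q\|_2\le\sqrt{12/\eta}\,E_L.$$
Taking real parts at $q=0$ gives $\frac12\int G_+\chi\le E_L+\varepsilon B+\sqrt{12/\eta}\,E_L$. For a hole $q$, the bound $|\chi_q|\le\frac32\chi$ then gives
$$|\hat G(q)|\le3E_L+3\varepsilon B+4\sqrt{12/\eta}\,E_L.$$
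Put $a^*=\max_{|n|\le L/2}|\hat\nu(n)|\ge a(\nu)$. Observed lags contribute at most $E_L$, so Lemma 2(a) yields
$$a^*\le152\,\eta^{-1/2}E_L+a^*/5.$$
This proves (4). ∎

## 4. RESULTS FOR COPRIME ARRAYS

Let $M,N\ge3$ be coprime. The *prototype* array [1] is
$$\{nM:0\le n<N\}\cup\{mN:0\le m<M\}.$$
The *extended* array [2], used in [4, 6], has $0\le m<2M$ instead.

### 4.1. Number of Resolvable Sources

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following hold.*

*(a) Every prototype array has $k_0=M+N-1$ and $c_\eta MN\le k_\eta\le MN$.*

*(b) Every extended array has $k_0=MN+M-1$. If $\min\{M,N\}$ is sufficiently large in terms of $\eta$, then $k_\eta\ge k_0+c_\eta MN$.*

*Proof.* The hole patterns are known (see, e.g., [21]), and we rederive them briefly.

(a) Write $x\in[1,MN-1]$ as $aM+bN$ with $0\le a<N$. If $a=0$ or $b\le0$, then $|b|<M$ and $x\in\mathbb D$. Conversely, no integer $aM+bN$ with $a,b\ge1$ is in $\mathbb D$, since each of its other representations has first coefficient above $N$ or second coefficient above $M$.

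So $u+1=M+N$, and $\mathbb D$ contains no nonzero multiple of $u+1$. The uniform measure on $u+1$ equally spaced points then agrees with Lebesgue measure on $\mathbb D$. Hence $k_0=u$.

Comparing each term with an integral over a unit square, (2) gives
$$2\lambda_L\le\sum_{\substack{a,b\ge1\\aM+bN\le L}}\frac1{aM+bN}\le\iint_{\substack{x,y\ge0\\xM+yN\le L}}\frac{dx\,dy}{xM+yN}=\frac L{MN}.$$
Take $L=\lfloor\eta MN/2\rfloor\le v$ and $\delta=\eta/2$. Theorem 1(i), or (1) if $L\le u$, gives $k_\eta\ge\max\{1,\lfloor cL\rfloor\}$. The upper bound follows from (1).

(b) Write $x\ge1$ as $mN-nM$ with $0\le n<N$. It belongs to $\mathbb D$ exactly when $m<2M$. The missing positive integers are therefore $MN+aM+bN$ with $a\ge1$ and $b\ge0$. Thus $u+1=MN+M$. Since $2(u+1)>v$, the same equally spaced example gives $k_0=u$.

Let $\delta=\eta/2$, $\beta=\min\{c(\delta),\eta\}/4$ and $L=MN+\lfloor\beta MN\rfloor$. For $M,N\ge2/\beta$,
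$$|\mathbb H_L|\le\beta N(\beta M+1)\le2\beta^2MN,\qquad L-u\ge\beta MN/2.$$
Hence $|\mathbb H_L|\le c(L-u)$, and (2) gives $2\lambda_L\le2\beta^2\le\eta/2$. Theorem 1(ii) completes the proof. ∎

### 4.2. Stability and the Choice of $M$ and $N$

**Theorem 4.** *Consider the prototype array.*

*(a) Let $\eta\in(0,1)$, let $M<N$ be consecutive Fibonacci numbers with $M\ge8/\eta$, and put $L=\lfloor\eta MN/32\rfloor$. Then (4) holds for every PSD estimate and every nonempty configuration of at most $c'(\eta)L$ sources leaving a gap $\eta$.*

*(b) Let $N=M+1$ and $\beta\in(0,1)$, with $M$ sufficiently large in terms of $\beta$. There are two configurations, each with at most $\beta MN$ sources in a common arc of length $\beta$, whose correlations differ by at most $1$ on $\mathbb D$ and by at least $\exp(c_0\beta^2M)$ at a hole $q\le\beta MN$. Here $c_0>0$ is absolute.*

*Proof.* (a) A difference of distinct holes in $\mathbb H_L$ has the form $x=aM+bN\ne0$ with $|b|\le\eta M/32$. We have the identity
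$$M^2(a^2+ab-b^2)=b^2(N^2-MN-M^2)+x\big(x-b(2N-M)\big).$$
The integer $a^2+ab-b^2$ is nonzero. Also $|N^2-MN-M^2|=1$ and $N\le2M$. If $|x|<4/\eta$, it follows that
$$M^2\le M^2\Big(\frac1{1024}+\frac14+\frac38\Big),$$
which is false. The first hole also exceeds $4/\eta$, so Theorem 2 applies.

(b) Let $j=\lfloor\beta M/2\rfloor$ and $q=j(M+N)$. For $|i|<j$, the integer $q+i=(j-i)M+(j+i)N$ is not in $\mathbb D$. So every $n\in\mathbb D$ satisfies $j\le|n\pm q|\le2MN$.

We use a Dolph–Chebyshev window [20]. With $T_t$ the Chebyshev polynomial, put
$$P=4MN,\qquad t=\lfloor\beta MN/3\rfloor,\qquad\xi=1-\cos(2\pi j/P),$$
$$f(x)=T_t\big(\xi+\cos(2\pi x/P)\big).$$
Then $|f(x)|\le1$ for $j\le|x|\le P/2$, whereas
$$f(0)\ge\tfrac12\big(1+\sqrt{2\xi}\big)^t\ge\tfrac12(1+4j/P)^t.$$

The function $f$ is the Fourier transform of a real measure on $\{i/P:|i|\le t\}$. Multiply that measure by $\cos(2\pi q\theta)$ and call the result $\nu$, so that
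$$\hat\nu(n)=\tfrac12\big(f(n-q)+f(n+q)\big).$$
Thus $|\hat\nu|\le1$ on $\mathbb D$ and $\hat\nu(q)\ge(f(0)-1)/2$. Since $tj/P\sim\beta^2M/24$, the positive and negative parts of $\nu$ are the required configurations. ∎

Part (b) compares two admissible configurations, so it limits every algorithm under bounded errors, even one that knows the sector.

## 5. CONCLUSION

Over unrestricted directions, PSD interpolation guarantees no more sources for a coprime array than its contiguous segment does. With an unknown empty sector of fixed width, it guarantees the optimal order $MN$ for prototype arrays and a constant-factor gain for large extended arrays. Both results follow from one theorem on co-arrays with sparse holes. Among prototype arrays, Fibonacci pairs admit a size-independent error bound over a fixed fraction of the aperture, while consecutive pairs do not.

The constants $c$, $c'$ and $c_\eta$ are small and have not been optimized. The results therefore concern large arrays, and they do not certify a gain for the ten-sensor example in [6]. Determining $k_\eta/|\mathbb D^+|$ asymptotically as a function of $\eta$ remains open.

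## 6. REFERENCES

[1] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, no. 2, 2011.

[2] P. Pal and P. P. Vaidyanathan, "Coprime sampling and the MUSIC algorithm," *Proc. IEEE DSP/SPE Workshop*, 2011.

[3] Y. I. Abramovich, N. K. Spencer and A. Y. Gorokhov, "Positive-definite Toeplitz completion in DOA estimation for nonuniform linear antenna arrays, Part II," *IEEE Trans. Signal Process.*, vol. 47, no. 6, 1999.

[4] C.-L. Liu, P. P. Vaidyanathan and P. Pal, "Coprime coarray interpolation for DOA estimation via nuclear norm minimization," *Proc. IEEE ISCAS*, 2016.

[5] C. Zhou et al., "Direction-of-arrival estimation for coprime array via virtual array interpolation," *IEEE Trans. Signal Process.*, vol. 66, no. 22, 2018.

[6] H. Qiao and P. Pal, "Unified analysis of co-array interpolation for direction-of-arrival estimation," *Proc. IEEE ICASSP*, pp. 3056–3060, 2017.

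[7] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, no. 27, 2005.

[8] A. Eremenko and D. Novikov, "Oscillation of Fourier integrals with a spectral gap," *J. Math. Pures Appl.*, vol. 83, 2004.

[9] Z. Tan, Y. C. Eldar and A. Nehorai, "Direction of arrival estimation using co-prime arrays: A super resolution viewpoint," *IEEE Trans. Signal Process.*, vol. 62, no. 21, 2014.

[10] P. Sarangi, M. C. Hücümenoğlu, R. Rajamäki and P. Pal, "Super-resolution with sparse arrays: A nonasymptotic analysis of spatiotemporal trade-offs," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[11] M. Ferreira Da Costa and Y. Chi, "Compressed super-resolution of positive sources," arXiv:2010.10461.

[12] R. Rajamäki, M. C. Hücümenoğlu, P. Sarangi and P. Pal, "Effect of beampattern on matrix completion with sparse arrays," arXiv:2401.06494.

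[13] G. Tang, B. N. Bhaskar, P. Shah and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[14] A. Barvinok, S. J. Lee and I. Novik, "Neighborliness of the symmetric moment curve," arXiv:1104.5168.

[15] R. J. Marks II, "Restoring lost samples from an oversampled band-limited signal," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, no. 3, 1983.

[16] G. Kozma and F. Oravecz, "On the gaps between zeros of trigonometric polynomials," *Real Anal. Exchange*, vol. 28, no. 2, pp. 447–454, 2002/2003.

[17] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, no. 4, 1994.

[18] P. Delsarte, Y. Genin and Y. Kamp, "Pseudo-Carathéodory functions and Hermitian Toeplitz matrices," *Philips J. Res.*, vol. 41, 1986.

[19] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

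[20] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, no. 6, 1946.

[21] S. Qin, Y. D. Zhang and M. G. Amin, "Generalized coprime array configurations for direction-of-arrival estimation," *IEEE Trans. Signal Process.*, vol. 63, no. 6, 2015.
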